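\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{On first-stage uncertainty in two-sample two-stage estimation:\\
one degree of freedom suffices, in any dimension,\\
for an equation that is affine in the first stage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In two-sample two-stage estimation, a parameter fitted to historical data is inserted into an estimating equation for a new sample. The usual choice is to ignore the first-stage uncertainty or to add a Murphy--Topel variance term. Neither is reliable when the equation is only close to orthogonal or the first stage has many parameters. We study a scalar equation that is affine in the first-stage parameter. We add the first-stage Wald distance to the naive squared test statistic, minimize over that parameter, and use the $\chi^2_1$ critical value. For independent Gaussian estimates with known covariances, the resulting two-sided interval has at least nominal coverage in every dimension, at every level and at every parameter value. For non-Gaussian data the guarantee holds asymptotically, given fourth-moment bounds and an asymptotically linear first stage with a consistent covariance estimator. It needs no condition on orthogonality or on the ratio of the sample sizes, and it covers first-stage sample means of arbitrary dimension. We also show that the Murphy--Topel variance counts one component twice, and we remove the excess in high-rank problems while retaining validity. For prognostic adjustment with unit slope, the same confidence set is valid, under these regularity conditions, if either treatment is randomized or the historical linear model holds in the trial with a constant treatment effect.
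\end{abstract}

\section{Introduction}

Prognostic covariate adjustment (PROCOVA; \citealp{schuler}) fits an outcome model to historical controls and uses its predictions in the analysis of a randomized trial. \citet{seya} placed it within two-sample two-stage estimation and compared two variance estimators. The first, $\hat V_{\rm fix}$, treats the fitted model as known. The second, $\hat V_{\rm est}$, adds the term of \citet{murphy}. They showed that randomization makes the added term negligible for the treatment effect, and they suggested $\hat V_{\rm est}$ when historical data are scarce and caution is wanted.

The comparison of these estimators holds the distribution and the first-stage dimension fixed, and requires $n/\tilde n$ to have a finite limit. The error is then a sum of two linear terms, one from each sample. In general there is a third term, the product of the errors of the two samples. It matters when the first stage has many parameters, and also when both linear terms are small. Wald intervals based on $\hat V_{\rm est}$ can then fail in either direction. The estimated variance can be nearly twice the true one. With one parameter per sample, a 95\% interval can have coverage below 92\%, and an interval with nominal error $5\times10^{-8}$ can miss with probability above $0.008$.

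This leaves open how to account for the first stage when the analyst does not know which regime applies. Projecting a joint confidence region is safe, but with $p$ first-stage parameters it costs about $p$ degrees of freedom. We show that one degree of freedom is enough when the equation is scalar and affine in the first-stage parameter. Theorem~\ref{thm:gauss} is a finite-sample inequality for independent Gaussian vectors of any dimension. Theorem~\ref{thm:main} extends it asymptotically to non-Gaussian samples with estimated covariances, under moment and first-stage conditions that do not themselves restrict the dimension. Theorems~\ref{thm:var} and~\ref{thm:corr} identify the double counting in $\hat V_{\rm est}$ and correct it in high-rank problems.

The statistic is a standard profiled minimum-distance statistic \citep[cf.][]{stock}; the contribution concerns its critical value. Irregular Wald statistics near a vanishing gradient are familiar from the test of \citet{sobel} and were analyzed by \citet{drton}. \citet{andrews} obtained valid minimum-distance tests by enlarging the critical value according to the dimension and a curvature bound. \citet{gugg} proved that profiling saves degrees of freedom in homoskedastic instrumental variable models.

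The closest work known to us is \citet{bei}, who give conditions for the validity of the $\chi^2_1$ value in two-parameter problems such as a product of two coefficients. We therefore do not claim the planar case (Lemma~\ref{lem:plane}) as new, although we give a self-contained proof. To our knowledge, the inequality in arbitrary dimension and its non-Gaussian extension are new. The idea of decomposing a Gaussian measure into pieces centered on a zero set comes from \citet{klartag}, who treated complex-analytic sets. Subtracting a doubly counted variance component is also established \citep{cameron,cattaneo}, and \citet{menzel} showed how non-Gaussian limits obstruct uniform inference in two-way arrays. \citet{escanciano} study inference when a second-order correction has non-negligible variance.

Section~\ref{sec:setup} defines the confidence sets. Section~\ref{sec:cover} gives the coverage results, and Section~\ref{sec:var} treats variance estimation. Section~\ref{sec:ex} works out two examples and Section~\ref{sec:concl} concludes. Regularity conditions and proofs are in the Appendix.

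\section{Two-sample two-stage estimation and prognostic adjustment}
\label{sec:setup}

\subsection{Two-sample two-stage estimation}

Let $O_1,\dots,O_n$ be independent copies of $O$. An independent historical sample of size $\tilde n$ supplies an estimator $\hat\theta$ of $\theta^*\in\R^p$ and a positive semidefinite estimator $\hat V$ of its covariance. The scalar target $\beta^*$ satisfies $\E\psi(O;\beta^*,\theta^*)=0$, where
\begin{equation}\label{eq:affine}
\psi(O;\beta,\theta)=\psi_0(O;\beta)+\theta^\top\psi_1(O;\beta)\in\R .
\end{equation}
We call the equation \emph{explicit} if $\psi=h(O;\theta)-\beta$. Examples are the mean prediction of a historical linear model in a new population, and the inner product of two mean vectors estimated in separate studies.

Write $\Psi_n(\beta,\theta)$ and $\hat\sigma^2(\beta,\theta)$ for the sample mean and variance of $\psi(O_i;\beta,\theta)$. Write $\hat Q$ and $\hat\Sigma$ for the sample mean and covariance of $\psi_1(O_i;\beta)$. All sample variances use the sample size as divisor. Suppressing $\beta$, put
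\[
\hat G^2=\frac{\hat\sigma^2(\hat\theta)}{n}+\hat Q^\top\hat V\hat Q,\qquad
\hat F^2=\frac{\tr(\hat\Sigma\hat V)}{n},\qquad
\hat\lambda^2=\frac{\lambda_{\max}(\hat\Sigma\hat V)}{n}.
\]
For an explicit equation, $\hat\sigma^2(\hat\theta)/n$ and $\hat G^2$ are the estimators $\hat V_{\rm fix}/n$ and $\hat V_{\rm est}/n$ of \citet{seya}.

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. Ignoring the first stage gives
\[
C_{\rm fix}=\bigl\{\beta:\ |\Psi_n(\beta,\hat\theta)|\le z\,\hat\sigma(\beta,\hat\theta)/\sqrt n\bigr\}.
\]
The \emph{profile set} $C(z)$ consists of the $\beta$ for which some $w\in\R^p$ with $|w|\le z$ satisfies
\begin{equation}\label{eq:profile}
|\Psi_n(\beta,\theta_w)|\le\sqrt{z^2-|w|^2}\;\hat\sigma(\beta,\theta_w)/\sqrt n,
\qquad \theta_w=\hat\theta+\hat V^{1/2}w .
\end{equation}
When the variances are nonsingular, this says
\[
\min_\theta\Bigl\{\frac{n\Psi_n(\beta,\theta)^2}{\hat\sigma^2(\beta,\theta)}
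+(\theta-\hat\theta)^\top\hat V^{-1}(\theta-\hat\theta)\Bigr\}\le z^2 .
\]
Taking $w=0$ shows that $C_{\rm fix}\subset C(z)$.

There is a useful geometric form. Let $\bar X$ be the sample mean of $(\psi_0,\psi_1^\top)^\top$, and let $n\hat\Omega$ be its sample covariance. Optimizing over $x$ first shows that $\beta\in C(z)$ if and only if
\begin{equation}\label{eq:H}
H(x,w)=(\bar X+\hat\Omega^{1/2}x)^\top\begin{pmatrix}1\\ \theta_w\end{pmatrix}
\quad\text{has a zero in the ball } |x|^2+|w|^2\le z^2 .
\end{equation}
The gradient of $H$ at the origin has norm $\hat G$, and its bilinear part has operator norm $\hat\lambda$. Hence, for any radius $r$, the range of $H$ on the ball of radius $r$ is an interval whose endpoints are
\begin{equation}\label{eq:ends}
\Psi_n(\beta,\hat\theta)\pm r\hat G,\quad\text{each up to an error of at most }\hat\lambda r^2/2 .
\end{equation}
The exact endpoints solve two standard trust-region problems.

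\subsection{Prognostic adjustment}

Let $O=(W,A,Y)$ consist of covariates, a binary treatment and an outcome. Let $\pi_0\in(0,1)$ be the planned allocation probability and $\hat\theta^\top W$ the historical prognostic score. Consider
\begin{equation}\label{eq:prog}
\psi(O;\beta,\theta)=(A-\pi_0)(Y-\beta A-\theta^\top W).
\end{equation}
This is the estimating function of \citet{robins}. It corresponds to PROCOVA with the score entered as an offset, that is, with unit slope.

\section{Coverage of the profile set}
\label{sec:cover}

\subsection{Gaussian estimates}

Call $f(x,y)$ \emph{biaffine} if it is affine in each of the vectors $x$ and $y$ when the other is held fixed.

\begin{theorem}\label{thm:gauss}
Let $X\sim N(\mu,\Sigma_1)$ and $Y\sim N(\nu,\Sigma_2)$ be independent, of any dimensions and with possibly singular covariances. Let $f$ be real-valued and biaffine. For $z>0$, let $[m^-,m^+]$ be the range of
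\[
f\bigl(X+\Sigma_1^{1/2}x,\;Y+\Sigma_2^{1/2}y\bigr)\quad\text{over}\quad|x|^2+|y|^2\le z^2 .
\]
Then
\[
\Prob\{m^-\le f(\mu,\nu)\le m^+\}\ \ge\ 2\Phi(z)-1 .
\]
If $f(X,Y)$ is not almost surely constant, the same bound holds for the event $m^-<f(\mu,\nu)<m^+$.
\end{theorem}

The proof is in Appendices~\ref{app:plane} and~\ref{app:gauss}. Two conditioning steps reduce the problem to a plane, where a comparison on each circle about the origin finishes the argument.

Equality holds when $f$ is linear and $f(X,Y)$ is not constant, so the radius cannot be reduced. The structure of the problem is also needed. If $Y\sim N(0,I_p)$ and $f=|y|^2$, the coverage is $\Prob(\chi^2_p\le z^2)$, which tends to zero as $p$ grows. The same happens for $f=x^\top y$ when independence fails and $X=Y$.

\subsection{General samples and estimated covariances}

All distributions, the functions $\psi_0$ and $\psi_1$, and the numbers $p$ and $\tilde n$ may now vary with $n\to\infty$. The statements are thus uniform over any class on which the conditions hold uniformly.

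Put $\psi^*=\psi(O;\beta^*,\theta^*)$, $Q=\E\psi_1(O;\beta^*)$ and $\Sigma=\Var\psi_1(O;\beta^*)$. Let $V$ be the covariance of the linear approximation to $\hat\theta$, and define
\begin{equation}\label{eq:s}
F^2=\frac{\tr(\Sigma V)}{n},\qquad
\lambda^2=\frac{\lambda_{\max}(\Sigma V)}{n},\qquad
s^2=\frac{\Var\psi^*}{n}+Q^\top VQ+F^2 .
\end{equation}
Then $s^2$ is the variance of $\Psi_n(\beta^*,\hat\theta)$ when $\hat\theta$ is replaced by its linear approximation. Its three terms come from the new sample, the historical sample and the product of their errors. Orthogonality means $Q=0$.

Appendix~\ref{app:cond} states three conditions. (A1) bounds kurtoses in the new sample. (A2) requires $\hat\theta$ to be asymptotically linear with a Lyapunov condition. (A3) requires $\hat V$ to be consistent. All are measured on the scale $s$.

\begin{theorem}\label{thm:main}
Let $\psi$ have the form \eqref{eq:affine}, and assume (A1)--(A3). Then
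\[
\liminf_{n\to\infty}\Prob\{\beta^*\in C(z)\}\ge1-\alpha .
\]
\end{theorem}

The proof is in Appendices~\ref{app:limit} and~\ref{app:main}. Any of the three terms of $s^2$ may dominate, and $\Psi_n(\beta^*,\hat\theta)/s$ need not be asymptotically normal. The next result verifies the first-stage conditions for every $Q$ and $\Sigma$, and for every ratio $n/\tilde n$.

\begin{proposition}\label{prop:first}
Conditions (A2) and (A3) hold in each of the following cases, as $\tilde n\to\infty$.
\begin{enumerate}
\item[(a)] $\hat\theta$ is the mean of $\tilde n$ independent and identically distributed vectors with mean $\theta^*$, whose linear combinations have uniformly bounded kurtosis. The matrix $\tilde n\hat V$ is their sample covariance. The dimension $p$ is arbitrary.
\item[(b)] $\hat\theta$ is the least squares estimator in a correctly specified linear model with fixed design and maximal leverage tending to zero. The errors are independent, with bounded kurtosis and a bounded ratio of largest to smallest variance. The matrix $\hat V$ is the HC0 sandwich estimator.
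\item[(c)] $\hat\theta$ is the least squares estimator in a fixed-design linear model with independent $N(0,\sigma^2)$ errors, $\tilde n-p\to\infty$, and $\hat V$ is the classical estimator.
\item[(d)] $p$ and the historical distribution are fixed. The estimator $\hat\theta$ is asymptotically linear, its influence function has finite fourth moment and nonsingular covariance, and $\tilde n\hat V$ is consistent for that covariance.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:first}.

\subsection{Prognostic adjustment when randomization is in doubt}

\begin{corollary}\label{cor:prog}
For the estimating function \eqref{eq:prog}, $\liminf\Prob\{\beta^*\in C(z)\}\ge1-\alpha$ under either of the following conditions.
\begin{enumerate}
\item[(R)] $A\sim{\rm Bernoulli}(\pi_0)$ is independent of $W$ and the potential outcomes, and $\beta^*$ is the average treatment effect. The variables $\psi(O;\beta^*,\theta)$, $\theta\in\R^p$, have positive variances and uniformly bounded kurtosis. The pair $(\hat\theta,\hat V)$ is independent of the trial and otherwise arbitrary.
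\item[(T)] $\E[Y\mid A,W]=\beta^*A+\theta^{*\top}W$ and (A1)--(A3) hold. The dependence of $A$ on $W$ is otherwise arbitrary.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:first}. Under (R), the set $C_{\rm fix}$ is already valid, in agreement with \citet{seya}. The enlargement to $C(z)$ protects against covariate imbalance that is not due to chance, provided that the historical model transports. The analyst need not decide which condition holds.

\section{Variance estimation}
\label{sec:var}

\subsection{What the two variance estimators estimate}

\begin{theorem}\label{thm:var}
Assume \eqref{eq:affine} and (A1)--(A3), and evaluate all statistics at $\beta^*$. Then
\[
\hat F^2=F^2+o_p(s^2),\qquad \hat\lambda^2=\lambda^2+o_p(s^2),\qquad \hat G=O_p(s).
\]
If also $\lambda/s\to0$, then $\Psi_n(\beta^*,\hat\theta)/s\Rightarrow N(0,1)$ and
\[
\hat\sigma^2(\hat\theta)/n=s^2-Q^\top VQ+o_p(s^2),\qquad
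\hat G^2=s^2+F^2+o_p(s^2).
\]
\end{theorem}

The proof is in Appendix~\ref{app:var}. The naive estimator already contains $F^2$, because the first-stage error appears in the residuals. The Murphy--Topel term contains it again, because $\hat Q$ is noisy. By \eqref{eq:ends}, the profile set inherits this excess when $\lambda/s\to0$.

\subsection{Removing the double counting}

The subtraction of $\hat F^2$ rests on a normal approximation, so we make it only when $\hat\lambda$ is small. Choose constants $\delta_n\to0$. For each $\beta$, put
\[
\hat z(\beta)=
\begin{cases}
z\,(1-\hat F^2/\hat G^2)_+^{1/2} & \text{if }\hat\lambda<\delta_n\hat G,\\
z & \text{otherwise},
\end{cases}
\qquad
C^+=C_{\rm fix}\cup\{\beta:\beta\in C(\hat z(\beta))\}.
\]

\begin{theorem}\label{thm:corr}
Assume \eqref{eq:affine} and (A1)--(A3).
\begin{enumerate}
\item[(i)] $\liminf\Prob(\beta^*\in C^+)\ge1-\alpha$.
\item[(ii)] Suppose also that $F/s\to0$, or that $\hat\lambda=o_p(\delta_ns)$ at $\beta^*$. Then $\Prob(\beta^*\in C^+)\to1-\alpha$. If the equation is explicit, with root $\hat\beta$, then $C^+$ is an interval with endpoints $\hat\beta\pm zs+o_p(s)$.
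\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:var}. In cases (a) and (c) of Proposition~\ref{prop:first}, with $\delta_n=1/\log\min(n,\tilde n)$, the condition on $\hat\lambda$ holds whenever $\lambda/s=o(\delta_n)$. Since $C_{\rm fix}\subset C^+$, Corollary~\ref{cor:prog} also holds for $C^+$.

\section{Examples}
\label{sec:ex}

Both examples are analytic calculations.

\subsection{The Murphy--Topel interval can undercover}

Let $X$ and $Y$ be independent $N(m/\sqrt2,1)$ variables and let $f(x,y)=xy$. The Murphy--Topel interval is $XY\pm z\sqrt{X^2+Y^2}$. Put $u=(X+Y)/\sqrt2\sim N(m,1)$, $v=(X-Y)/\sqrt2\sim N(0,1)$ and $r^2=u^2+v^2$. The interval lies below the target $m^2/2$ exactly when
\[
m^2-u^2+v^2-2zr>0 .
\]

The left side equals $m^2-2u^2+(r-z)^2-z^2$. For $m=3$ and $z=1.96$ it is positive whenever $|u|<1.605$, an event of probability greater than $0.081$. The coverage is therefore below 92\%.

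The left side is also at least $m^2-r^2-2zr$. For $m=2$ it is positive whenever $r<r_0=\sqrt{z^2+4}-z$. By symmetry of the disc, this event has probability at least $e^{-2}(1-e^{-r_0^2/2})$. The bound decays only like $z^{-2}$, and it exceeds $0.008$ when $\alpha=5\times10^{-8}$. By Theorem~\ref{thm:gauss}, the profile interval has error at most $\alpha$ in both cases.

\subsection{The Murphy--Topel variance can be too large in a randomized trial}

Use \eqref{eq:prog} in a randomized trial with $Y=\beta^*A+\theta^{*\top}W+\varepsilon$, where $W\sim N(0,I_p)$ and $\varepsilon\sim N(0,\sigma^2)$ are independent. Let the historical controls follow the same model, with $p/\tilde n\to\gamma\in(0,1)$, and condition on their covariates. Write $J$ for the inverse of their cross-product matrix. Then
\[
Q=0,\qquad \Var\psi^*=\pi_0(1-\pi_0)\sigma^2,\qquad \Sigma=\pi_0(1-\pi_0)I,\qquad V=\sigma^2J .
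\]
Standard Wishart limits give $\tr J\to\gamma/(1-\gamma)$ and $\lambda_{\max}(J)=O_p(1/\tilde n)$. Hence $F^2/s^2\to\gamma$ and $\lambda/s=O_p(\tilde n^{-1/2})$. With the classical $\hat V$, Theorem~\ref{thm:var} shows that the Murphy--Topel variance is too large by the factor $1+\gamma$. With the logarithmic choice of $\delta_n$, the set $C^+$ has limiting coverage exactly $1-\alpha$.

\section{Conclusion}
\label{sec:concl}

For a scalar equation that is affine in a regular first stage, valid inference does not require a decision about whether first-stage uncertainty is negligible. The profile set with the ordinary $\chi^2_1$ critical value is valid with or without orthogonality, and with or without a normal limit. Under the conditions of Theorem~\ref{thm:corr}(ii), its corrected version is asymptotically exact.

The results have limits. The finite-sample guarantee needs Gaussian estimates with known covariances. Coverage is two-sided, and we do not claim that each tail has error at most $\alpha/2$. The sets can be conservative when $\lambda/s$ does not vanish. Equations that are nonlinear in $\theta$, including PROCOVA with an estimated slope, fall outside Theorem~\ref{thm:main}. So do first stages whose bias is not negligible on the scale $s$.

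\appendix
\section{Appendix: Proofs}

\subsection{Regularity conditions}
\label{app:cond}

Assume $s>0$. Put $B=QQ^\top+\Sigma/n$ and $\|y\|^2=y^\top By$ for $y\in\R^p$.
\begin{enumerate}
\item[(A1)] For a fixed $K$, every linear combination $Z$ of $\psi^*$ and the coordinates of $\psi_1(O;\beta^*)-Q$ satisfies $\E Z^4\le K(\E Z^2)^2<\infty$.
\item[(A2)] There are finitely many independent mean-zero vectors $\xi_j$, with sum $\xi$ and $V=\Var\xi$, such that
\[
\|\hat\theta-\theta^*-\xi\|=o_p(s),\qquad \sum_j\E\|\xi_j\|^4=o(s^4).
\]
The collection $(\hat\theta,\hat V,\xi_1,\xi_2,\dots)$, called the historical data below, is independent of the $O_i$.
\item[(A3)] The matrix $D=B^{1/2}(\hat V-V)B^{1/2}$ satisfies $\|D\|_{\rm F}+|\tr D|=o_p(s^2)$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm.
\end{enumerate}
Note that $\sum_j\E\|\xi_j\|^2=\tr(BV)\le s^2$. We use the following consequence of Minkowski's inequality. If each coordinate of a centered vector $Z$ has kurtosis at most $K$, then
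\begin{equation}\label{eq:mink}
\E|Z|^4\le K(\E|Z|^2)^2 .
\end{equation}

\subsection{The planar inequality}
\label{app:plane}

\begin{lemma}\label{lem:plane}
Let $f(u,v)=c_1u+c_2v+c_3uv$ on $\R^2$, and let $Z\sim N(0,I_2)$. The probability that $f$ has no zero in the closed disc of radius $z$ about $Z$ is at most $2\{1-\Phi(z)\}$.
\end{lemma}

\begin{proof}
Assume $f\not\equiv0$ and identify $\R^2$ with $\mathbb C$. Then $f(\zeta)={\rm Re}(k_1\zeta+k_2\zeta^2)$ for some complex $k_1,k_2$. Let $E_r$ be the set of angles $\vartheta$ for which $f$ has no zero within distance $z$ of $re^{i\vartheta}$. Since $f(0)=0$, the set $E_r$ is empty for $r\le z$.

Fix $r>z$. Define $\omega\in(0,\pi/2)$ by $\cos\omega=z/r$, and put $\rho=r\sin\omega$ and $\varphi=\pi/2-\omega$. For the function $f(u,v)=u$, the set $E_r$ has length $4\omega$. By rotation invariance, it suffices to prove $|E_r|\le4\omega$ in general.

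If $|\vartheta'-\vartheta|\le\varphi$, then
\[
|re^{i\vartheta}-\rho e^{i\vartheta'}|^2\le r^2+\rho^2-2r\rho\sin\omega=z^2 .
\]
The nonzero trigonometric polynomial $t\mapsto f(\rho e^{it})$ has mean zero. Its zeros divide the circle into finitely many open arcs of constant sign, with lengths $\ell_j$ summing to $2\pi$. If $\vartheta\in E_r$, the interval $[\vartheta-\varphi,\vartheta+\varphi]$ lies within one arc. Hence
\[
|E_r|\le\sum_j(\ell_j-2\varphi)_+ .
\]
If at least two arcs are longer than $2\varphi$, this is at most $2\pi-4\varphi=4\omega$. If none is, it is zero. If exactly one is, and its length $\ell$ is at most $\pi+2\omega$, the bound is again at most $4\omega$.

It remains to treat a single such arc $(t_0,t_0+\ell)$ with $\ell>\pi+2\omega$. Changing the sign of $f$ if necessary, take $f>0$ on it. The values of $f$ at three equally spaced points of the circle sum to zero, so $\ell\le4\pi/3$. Therefore $\omega<\pi/6$.

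For every $t$,
\begin{equation}\label{eq:three}
\cos2\omega\,\bigl\{f(\rho e^{i(t+\pi/2+\omega)})+f(\rho e^{i(t-\pi/2-\omega)})\bigr\}
+2\sin^2\!\omega\;f(r\cos2\omega\;e^{it})=0 .
\end{equation}
Indeed, for the monomial $\zeta$ the sum in braces is $-2r\sin^2\!\omega\,e^{it}$, and for $\zeta^2$ it is $-2r^2\sin^2\!\omega\cos2\omega\,e^{2it}$. Both cancel against the last term.

Suppose $\vartheta\in E_r$. Then $\vartheta\in(t_0+\varphi,\,t_0+\ell-\varphi)$. So there is a $t$ in the nonempty interval $(t_0+\pi/2+\omega,\,t_0+\ell-\pi/2-\omega)$ with $|t-\vartheta|\le2\omega$. For this $t$, both terms in braces are positive, and \eqref{eq:three} gives $f(r\cos2\omega\,e^{it})<0$. Moreover,
\[
|re^{i\vartheta}-r\cos2\omega\,e^{it}|^2\le r^2\sin^22\omega=4z^2\sin^2\!\omega\le z^2 .
\]
The disc about $re^{i\vartheta}$ also contains $\rho e^{i\vartheta}$, where $f>0$. It therefore contains a zero, which is a contradiction. Thus $E_r$ is empty in this case.
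\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

\begin{proof}
Write $X=\mu+\Sigma_1^{1/2}U_1$ and $Y=\nu+\Sigma_2^{1/2}U_2$, with $U_1,U_2$ independent standard Gaussian vectors. Then $f(X,Y)-f(\mu,\nu)=q(U_1,U_2)$, where
\[
q(x,y)=a_1^\top x+a_2^\top y+x^\top My
\]
for some $a_1,a_2,M$. Coverage means that $q$ has a zero within distance $z$ of $(U_1,U_2)$.

Choose a unit vector $e_2$ whose span contains $a_2$, and write $U_2=y_0+ve_2$ with $y_0\perp e_2$. Next choose a unit vector $e_1$, depending measurably on $y_0$, whose span contains $a_1+My_0$. Write $U_1=x_0+ue_1$ with $x_0\perp e_1$. Given $(x_0,y_0)$, the variables $u$ and $v$ are independent and standard normal. Also,
\[
q(x_0,y_0)=x_0^\top(a_1+My_0)+a_2^\top y_0=0 .
\]
The function $(u,v)\mapsto q(x_0+ue_1,\,y_0+ve_2)$ is thus biaffine and vanishes at the origin. Its argument is an isometric image of the plane. Applying Lemma~\ref{lem:plane} conditionally on $(x_0,y_0)$ proves the first claim.

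If $q$ is nonconstant, it has no local extremum, because it is harmonic. A zero within distance $z'<z$ then forces $q$ to take both signs in the ball of radius $z$. Apply the first claim with $z'$ and let $z'\uparrow z$.
\end{proof}

\subsection{Preparation for the proof of Theorem~\ref{thm:main}}
\label{app:limit}

Divide $\psi$ by $s$, so that $s=1$, and suppress $\beta^*$. For functions of $O$, let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ be the $L_2$ norm and inner product. Let $\G g=n^{-1/2}\sum_ig(O_i)$, and let $\Var_n$ denote sample variance. Define
\[
a=\psi^*/\sqrt n,\qquad Ly=(\psi_1-Q)^\top y/\sqrt n,\qquad b=(Q^\top VQ)^{1/2}.
\]
For all $y\in\R^p$ we have $\|y\|^2=(Q^\top y)^2+|Ly|^2$ and
\begin{equation}\label{eq:exact}
\Psi_n(\theta^*+y)=Q^\top y+\G(a+Ly),\qquad
\hat\sigma^2(\theta^*+y)/n=\Var_n(a+Ly).
\end{equation}
The variable $L\xi$ is a random element of a finite-dimensional subspace of $L_2$. Its covariance has trace $F^2$ and operator norm $\lambda^2$.

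It suffices to prove each limit along a further subsequence of an arbitrary subsequence. We may thus assume $b\to b_\infty\in[0,1]$. If $b_\infty>0$, put $d=VQ/b$ and $v=Q^\top\xi/b$. If $b_\infty=0$, put $d=0$ and $v=0$. In both cases let
\[
c=Ld,\qquad g=a+L(\xi-vd),
\]
and let $\Gamma_n$ be the Gram matrix of $(g,c)$ in $L_2$. It depends only on the historical data.

\begin{lemma}\label{lem:limit}
Assume (A1) and (A2). The sample covariance of $(g,c)$ is $\Gamma_n+o_p(1)$. Along a subsequence,
\[
(v,\Gamma_n,\G g,\G c)\Rightarrow(v_\infty,\Gamma,R,S),\qquad
(R,S)\mid(v_\infty,\Gamma)\sim N(0,\Gamma).
\]
Moreover:
\begin{enumerate}
\item[(i)] if $b_\infty>0$, then $v_\infty$ is standard normal and independent of $\Gamma$;
\item[(ii)] if $b_\infty=0$, then $\Gamma_{11}>0$ almost surely;
\item[(iii)] if $\lambda\to0$, then $\Gamma={\rm diag}(1-b_\infty^2,\,0)$.
\end{enumerate}
\end{lemma}

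\begin{proof}
If $b_\infty>0$, then $\E v^2=1$ and $\E[v\xi]=d$, so $v$ is uncorrelated with $\xi-vd$. In both cases,
\[
\|d\|\le1,\qquad |c|\le\lambda,\qquad \E|g|^2=1-b^2-|c|^2 .
\]
Hence $(v,\Gamma_n)$ is tight, and we take a subsequence on which it converges in law.

The pair $(v,g-a)$ is a sum of independent centered vectors whose norms are at most a constant times $\|\xi_j\|$. By (A2) and the Cauchy--Schwarz inequality, $\sum_j\E\|\xi_j\|^3\to0$. For $\phi\in C_c^\infty(\R^3)$, the map
\[
(v,g)\mapsto\phi\bigl(v,|g|^2,\langle g,c\rangle\bigr)
\]
has third derivatives bounded independently of the dimension, because $|g|$ is bounded on its support.

Now apply Lindeberg's method: replace the summands one at a time by Gaussian vectors with the same covariances, and expand to second order. A centered Gaussian vector $N$ satisfies $\E|N|^3\le3^{3/4}(\E|N|^2)^{3/2}$. So the total change in the expectation is $O(\sum_j\E\|\xi_j\|^3)$, which tends to zero. The limit of $(v,\Gamma_n)$ may therefore be computed as if $(v,g)$ were jointly Gaussian.

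In the Gaussian case $v$ and $g$ are independent, which gives (i). For (ii), $g$ has mean $a$ and covariance trace $F^2$, with $|a|^2+F^2\to1$. Diagonalizing its covariance gives, for $t>0$,
\[
\E e^{-t|g|^2}\le(1+2tF^2)^{-1/2}\exp\Bigl\{-\frac{t|a|^2}{1+2tF^2}\Bigr\}.
\]
Take a subsequence on which $F$ converges, and then let $t\to\infty$. The bound tends to zero whether or not the limit of $F$ is zero, which proves (ii). For (iii), the Gaussian vector satisfies $\Var|g|^2\le4\lambda^2|a|^2+2\lambda^2F^2\to0$, and $|c|\to0$.

Finally, condition on the historical data. Every linear combination of $g$ and $c$ is centered and has kurtosis at most $K$. By Chebyshev's inequality, the sample covariance is $\Gamma_n+o_p(1)$. By Lyapunov's bound, the conditional characteristic function of $(\G g,\G c)$ differs from that of $N(0,\Gamma_n)$ by $o_p(1)$ at each argument. This gives the joint limit.
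\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
If $y$ depends only on the historical data and $\|y\|=o_p(1)$, then $Q^\top y$, $\G Ly$ and $\Var_n(Ly)$ are all $o_p(1)$. This follows by conditioning on the historical data. Since the sample standard deviation is a seminorm, such a $y$ can be ignored in \eqref{eq:exact}. In particular, this applies to $\hat\theta-\theta^*-\xi$.

\emph{Case $b_\infty=0$.} Here $Q^\top\xi=o_p(1)$. By \eqref{eq:exact} and Lemma~\ref{lem:limit},
\[
\bigl(\Psi_n(\hat\theta),\ \hat\sigma^2(\hat\theta)/n\bigr)\Rightarrow(R,\Gamma_{11}).
\]
By part (ii) of the lemma, $R/\sqrt{\Gamma_{11}}$ is standard normal. Thus $\Prob(\beta^*\in C_{\rm fix})\to1-\alpha$, and $C_{\rm fix}\subset C(z)$.

\emph{Case $b_\infty>0$.} Since $QQ^\top\preceq B$, we have $Q=B^{1/2}q_0$ with $|q_0|\le1$. By (A3),
\begin{equation}\label{eq:VQ}
\|(\hat V-V)Q\|=|Dq_0|=o_p(1),\qquad
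\hat b^2:=Q^\top\hat VQ=b^2+o_p(1).
\end{equation}
So $\hat d=\hat VQ/\hat b$ satisfies $\|\hat d-d\|=o_p(1)$. For real $t$, the point $\theta(t)=\hat\theta-t\hat d$ equals $\theta_w$ for $w=-t\hat V^{1/2}Q/\hat b$, and $|w|=|t|$.

We have $Q^\top d=b$ and $Q^\top(\xi-vd)=0$. Hence \eqref{eq:exact} and Lemma~\ref{lem:limit} give, uniformly in $|t|\le z$,
\begin{align}
\Psi_n(\theta(t))&=\G g+(v-t)(b+\G c)+o_p(1),\label{eq:num}\\
\hat\sigma(\theta(t))/\sqrt n&=\bigl\{(1,v-t)\,\Gamma_n\,(1,v-t)^\top\bigr\}^{1/2}+o_p(1).\label{eq:den}
\end{align}
Define
\begin{align*}
m_n^+&=\max_{|t|\le z}\Bigl\{\Psi_n(\theta(t))+\sqrt{z^2-t^2}\;\hat\sigma(\theta(t))/\sqrt n\Bigr\},\\
m_n^-&=\min_{|t|\le z}\Bigl\{\Psi_n(\theta(t))-\sqrt{z^2-t^2}\;\hat\sigma(\theta(t))/\sqrt n\Bigr\}.
\end{align*}
Both are values of $H$ on the ball in \eqref{eq:H}. So $m_n^-<0<m_n^+$ implies $\beta^*\in C(z)$.

By \eqref{eq:num}, \eqref{eq:den} and the continuous mapping theorem, $(m_n^-,m_n^+)\Rightarrow(m^-,m^+)$. The limit consists of the endpoints in Theorem~\ref{thm:gauss} for
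\[
X=(R,S)^\top,\quad \Sigma_1=\Gamma,\quad Y=v_\infty,\quad \Sigma_2=1,\quad
f(x,y)=x_1+y(b_\infty+x_2).
\]
Given $\Gamma$, the variables $X$ and $Y$ are independent centered Gaussians by Lemma~\ref{lem:limit}. Also $f(0,0)=0$, and $f(X,Y)$ is not constant because $b_\infty>0$. The strict form of Theorem~\ref{thm:gauss} gives $\Prob(m^-<0<m^+)\ge1-\alpha$. This event corresponds to an open set, so the portmanteau theorem completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:var} and~\ref{thm:corr}}
\label{app:var}

We keep the normalization $s=1$.

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Given the historical data, the vectors
\[
Z_i=\hat V^{1/2}\{\psi_1(O_i)-Q\}/\sqrt n
\]
are independent, identically distributed and centered, with covariance $\Lambda=\hat V^{1/2}\Sigma\hat V^{1/2}/n$. Equation \eqref{eq:VQ} holds for every $b_\infty$. Together with (A3) and $\Sigma/n\preceq B$, it gives
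\[
\tr\Lambda=\tr(B\hat V)-\hat b^2=F^2+o_p(1),\qquad
|\lambda_{\max}(\Lambda)-\lambda^2|\le\|D\|_{\rm F}=o_p(1).
\]
By (A1) and \eqref{eq:mink}, the conditional fourth moment of $|Z_i|$ is at most $K(\tr\Lambda)^2$. So the sample covariance of the $Z_i$ differs from $\Lambda$ by $O_p(n^{-1/2})$, both in Frobenius norm and in trace. Its trace is $\hat F^2$ and its largest eigenvalue is $\hat\lambda^2$. This proves the first two claims.

Next,
\[
\hat Q^\top\hat V\hat Q=\Bigl|\hat V^{1/2}Q+n^{-1/2}\sum_iZ_i\Bigr|^2 .
\]
Its conditional mean is $\hat b^2+\tr\Lambda$. Its conditional variance is at most
\[
8\hat b^2\lambda_{\max}(\Lambda)+4\lambda_{\max}(\Lambda)\tr\Lambda+2K(\tr\Lambda)^2/n .
\]
It is therefore $O_p(1)$, and it equals $b^2+F^2+o_p(1)$ if $\lambda\to0$.

In both cases of Appendix~\ref{app:main}, we found
\[
\bigl(\Psi_n(\hat\theta),\ \hat\sigma^2(\hat\theta)/n\bigr)\Rightarrow
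\bigl(R+v_\infty(b_\infty+S),\ (1,v_\infty)\Gamma(1,v_\infty)^\top\bigr).
\]
Thus $\hat G=O_p(1)$. If $\lambda\to0$, Lemma~\ref{lem:limit} shows that the first coordinate is standard normal and the second equals $1-b_\infty^2$. Adding the two terms of $\hat G^2$ gives $1+F^2+o_p(1)$.
\end{proof}

The same bounds justify the remark after Theorem~\ref{thm:corr}. In case (a), $\|D\|_{\rm F}=O_p(\tilde n^{-1/2})$ by Appendix~\ref{app:first}. In case (c), $\hat V$ is $V$ times a scalar that tends to one in probability. In both cases $\hat\lambda^2=O_p(\lambda^2+n^{-1/2}+\tilde n^{-1/2})$.

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Pass to a subsequence on which $\lambda$ converges. If the limit is positive, Theorem~\ref{thm:var} shows that $\hat z(\beta^*)=z$ with probability tending to one, and Theorem~\ref{thm:main} applies.

If the limit is zero, then $\hat\lambda=o_p(1)$ and
\[
\hat z\hat G\ge z(\hat G^2-\hat F^2)_+^{1/2}=z+o_p(1).
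\]
By \eqref{eq:ends}, $\beta^*$ is covered whenever $|\Psi_n(\hat\theta)|\le\hat z\hat G-\hat\lambda z^2/2$. Since $\Psi_n(\hat\theta)\Rightarrow N(0,1)$, part (i) follows.

Either hypothesis of (ii) implies $\lambda\to0$. Under the first, $\hat F=o_p(1)$ and $\hat G=1+o_p(1)$. Under the second, the reduced radius is used with probability tending to one. In both cases $\hat z\hat G=z+o_p(1)$. Also $z\hat\sigma(\hat\theta)/\sqrt n\le z+o_p(1)$, so adding $C_{\rm fix}$ has no first-order effect. By \eqref{eq:ends}, the coverage tends to $1-\alpha$.

For an explicit equation, $\hat z$ does not depend on $\beta$. The sets $C(\hat z)$ and $C_{\rm fix}$ are then intervals containing $\hat\beta$, and \eqref{eq:ends} gives the stated endpoints.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:first} and Corollary~\ref{cor:prog}}
\label{app:first}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
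We first show that (A2) implies (A3) when
\begin{equation}\label{eq:sand}
\hat V=\sum_j\hat\xi_j\hat\xi_j^\top,\qquad \sum_j\|\hat\xi_j-\xi_j\|^2=o_p(s^2).
\end{equation}
The matrix $B^{1/2}(\sum_j\xi_j\xi_j^\top-V)B^{1/2}$ is a sum of independent centered terms. Its Frobenius norm and its trace each have second moment at most $\sum_j\E\|\xi_j\|^4=o(s^4)$. Replacing $\xi_j$ by $\hat\xi_j$ changes it in nuclear norm by at most
\[
\sum_j\|\hat\xi_j-\xi_j\|\,(\|\hat\xi_j\|+\|\xi_j\|)=o_p(s^2).
\]

(a) Let $\xi_j$ be the centered $j$th observation divided by $\tilde n$. By \eqref{eq:mink}, $\sum_j\E\|\xi_j\|^4=O(s^4/\tilde n)$. With $\hat\xi_j=\xi_j-\xi/\tilde n$, the sum in \eqref{eq:sand} is $\|\xi\|^2/\tilde n=O_p(s^2/\tilde n)$. The preceding bounds then give $\|D\|_{\rm F}=O_p(s^2\tilde n^{-1/2})$.

(b) Let $\tilde W_j$ be the design vectors, $J=(\sum_j\tilde W_j\tilde W_j^\top)^{-1}$ and $h_j=\tilde W_j^\top J\tilde W_j$. Take $\xi_j=J\tilde W_j\varepsilon_j$, and define $\hat\xi_j$ with the residual $\hat\varepsilon_j$ in place of the error. Then
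\[
\|J\tilde W_j\|^2\le h_j\tr(BJ),\qquad
\sum_j\|J\tilde W_j\|^2=\tr(BJ)\le s^2/\sigma_{\min}^2,\qquad
\E(\hat\varepsilon_j-\varepsilon_j)^2\le\sigma_{\max}^2h_j .
\]
Hence $\sum_j\E\|\xi_j\|^4=O(s^4\max_jh_j)$, and the sum in \eqref{eq:sand} has mean $O(s^2\max_jh_j)$.

(c) On an enlarged probability space, write $\hat\theta-\theta^*\sim N(0,V)$ as a sum of $n$ independent $N(0,V/n)$ vectors. By \eqref{eq:mink}, $\sum_j\E\|\xi_j\|^4\le3s^4/n$. Since $\hat V=(\hat\sigma_\varepsilon^2/\sigma^2)V$, where the residual variance estimate satisfies $\hat\sigma_\varepsilon^2/\sigma^2\to1$ in probability, (A3) holds.

(d) Let $\xi_j$ be the $j$th influence value divided by $\tilde n$. Because $\tilde nV$ is fixed and nonsingular,
\[
\lambda_{\max}(B)=O\{\tilde n\tr(BV)\}=O(\tilde ns^2).
\]
Both conditions now follow from their Euclidean versions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prog}]
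Under (R), $\E\psi(O;\beta^*,\theta)=0$ for every $\theta$. Given the historical data, the kurtosis bound yields a central limit theorem for the studentized mean, uniformly in $\hat\theta$. So $\Prob(\beta^*\in C_{\rm fix})\to1-\alpha$, and $C_{\rm fix}\subset C(z)$. Under (T), $\E\psi(O;\beta^*,\theta^*)=0$, and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
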